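# The Price of Explainability for $\ell_p^p$ Clustering Is Asymptotically $2^pk^{p-1}/p^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of explainability measures how much a clustering objective can deteriorate when the $k$ clusters must be the leaves of an axis-aligned decision tree. For the $\ell_p^p$ objective with fixed $p>2$, it was known to lie between $\Omega(k^{p-1})$ and $O(k^{p-1}\ln\ln k)$, with hidden constants that depend on $p$. We determine its dependence on both parameters. For $p\ge3$ and $k\ge e^{\sqrt p}$ the price is $\Theta(2^pk^{p-1}/p^2)$ with absolute constants, and its ratio to $2^pk^{p-1}/p^2$ tends to $1$ as $p\to\infty$. A deterministic polynomial-time algorithm attains the upper bound. The main new tool is a routing procedure that steers misclassified points toward a chosen center, so that they pay an average distance between centers instead of the diameter.

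## 1 Introduction

In $\ell_p^p$ clustering we are given a finite multiset $X\subset\mathbb R^d$. We choose a set $U$ of $k$ centers and an assignment $\pi:X\to U$ to minimize
$$\sum_{x\in X}\|x-\pi(x)\|_p^p .$$
Following Dasgupta, Frost, Moshkovitz and Rashtchian [DFMR20], a clustering is *explainable* if its clusters are the leaves of a decision tree with at most $k$ leaves and tests of the form $x_j\le\theta$. The *price of explainability* $\mathrm{PoE}_p(k)$ is the supremum, over all dimensions and inputs, of the ratio between the best explainable cost and the best unrestricted cost.

**Prior work.** Gamlath, Jia, Polak and Svensson [GJPS21] proved that, for fixed $p$, the price lies between $\Omega(k^{p-1})$ and $O(k^{p-1}\ln^2k)$. Gupta, Pittu, Svensson and Yuan [GPSY23] obtained $(1+o(1))\ln k$ for $p=1$ and $O(k\ln\ln k)$ for $p=2$. Kulkarni [Kul26, Appendix E] extended the latter bound to $O(k^{p-1}\ln\ln k)$ for every $p>2$. That paper states the lower bound $\Omega(k^{p-1})$ as a conjecture, but it is contained in [GJPS21]. None of these results identifies the leading coefficient for $p>2$, or its order of growth in $p$.

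### 1.1 Our Results

From now on, asymptotic notation hides only absolute constants, unless it carries a subscript $p$. Running times count real arithmetic operations, including powers.

**Theorem 1.1 (Upper Bound).** *Let $p\ge3$ and $k\ge e^{\sqrt p}$. Given any reference clustering with $k$ centers, a deterministic polynomial-time algorithm finds an explainable clustering whose cost is at most*
$$\bigl(1+O(p^{-1/6})\bigr)\,\frac{2^pk^{p-1}}{p^2}$$
*times the reference cost.*

**Theorem 1.2 (Lower Bound).** *For all $p\ge1$ and $k\ge2$,*
$$\mathrm{PoE}_p(k)\ \ge\ \frac{2^p(k-1)^p}{(p+1)(p+2)\,k}.$$

Since $p/k\le pe^{-\sqrt p}$ in the range of Theorem 1.1, the two bounds match.

**Corollary 1.3.** *For $p\ge3$ and $k\ge e^{\sqrt p}$ we have $\mathrm{PoE}_p(k)=\Theta(2^pk^{p-1}/p^2)$. Moreover, $\mathrm{PoE}_p(k)=(1+o(1))\,2^pk^{p-1}/p^2$ as $p\to\infty$, uniformly over such $k$.*

The algorithm handles small subproblems with the following simpler bound, which is $O_p(k^{p-1})$ and holds for all $p>2$ and all $k$. Put $C_p=\bigl(\frac{p-1}{p-2}\bigr)^{p-1}$, so that $C_p\le4$ for $p\ge3$.

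**Proposition 1.4 (Baseline).** *For $p>2$, a deterministic polynomial-time algorithm achieves the ratio $\bigl(1+(C_p2^pk^{p-1})^{1/p}\bigr)^p$.*

This proposition follows quickly from known ideas. The substance of the paper is the further factor $p^{-2}$, with its sharp constant.

**Summary of the landscape.**

| | Upper bound | Lower bound |
|---|---|---|
| [GJPS21] | $O_p(k^{p-1}\ln^2k)$ | $\Omega_p(k^{p-1})$ |
| [Kul26], $p>2$ | $O_p(k^{p-1}\ln\ln k)$ | |
| This work, $p\to\infty$, $k\ge e^{\sqrt p}$ | $(1+o(1))\,2^pk^{p-1}/p^2$ | $(1-o(1))\,2^pk^{p-1}/p^2$ |

### 1.2 Technical Overview

**Where the constant comes from.** Suppose that in each coordinate the centers occupy the positions $1,\dots,k$ in random order. Data points displaced by $1/2$ make every cut err, at a cost of about $2k\cdot2^{-p}$ per coordinate. A misclassified point pays the $p$-th power of the distance between two centers, which is about $2k^p/p^2$ per coordinate. The quotient is $2^pk^{p-1}/p^2$.

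Now add two centers at opposite corners. This multiplies the $p$-th power of the diameter by about $p^2/2$. A sharp analysis must therefore control where misclassified points end up.

**Routing.** For large $p$, a reasonably balanced first cut makes the recursive cost negligible. The points that matter are those of the two centers adjacent to this cut, which we call *ghosts*. The cut also removes many centers from each child. Removing a center merges two gaps in every coordinate, and a cut through a merged gap is typically exponentially cheaper. We use such cuts to keep a ghost together with a chosen *target* while discarding other centers. Each discarded center makes further cheap cuts available. For most pairs of a ghost and a target, this process leaves only centers close to the box that the pair spans.

**Choosing targets.** Suppose that no first cut works. Then each gap is short in terms of the routing costs of its two ghosts. To bound the distance between centers $\mu$ and $\nu$, we use $\mu$ and $\nu$ themselves as targets for the gaps between them. Averaging over pairs gives an inequality with the same distances on both sides. The distances cancel, and the constant $2/p^2$ remains.

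### 1.3 Related Work

Charging misclassified points the diameter goes back to [DFMR20]. Trading the errors of a cut against its balance is due to Esfandiari, Mirrokni and Narayanan [EMN22] and was refined in [GPSY23]. Weighting a cut by the $(p-1)$-st power of its distance to the centers comes from [GJPS21]. The Hölder estimate in Lemma 3.2 and the potential $n^{p-1}$ appear in [Kul26].

Charikar and Hu [CH22] go beyond the diameter bound for low-dimensional $k$-means by tracking reassigned points and using a volume argument. Our routing has a similar aim but needs no bound on the dimension. Our lower bound is the equidistant construction of [GJPS21], with the displacements chosen to optimize the constant.

## 2 Preliminaries

**Clustering.** Write $\|\cdot\|$ for the $\ell_p$ norm. Fix a reference clustering $(U,\pi)$ with $k$ distinct centers, and put
$$b_j=\sum_x|x_j-\pi(x)_j|^p,\qquad B=\sum_jb_j .$$
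We assume $B>0$, since otherwise any tree separating the centers has cost zero.

**Threshold trees.** A cut $(j,\theta)$ *splits* $x$ if it separates $x$ from $\pi(x)$. A tree $T$ with one center in each leaf defines an assignment $\pi_T$. Its *shift* is $\sum_x\|\pi(x)-\pi_T(x)\|^p$. By Minkowski's inequality,
$$\text{shift at most }QB\quad\Longrightarrow\quad\text{cost at most }(1+Q^{1/p})^pB.\tag{1}$$

**Orders and gaps.** In each coordinate, sort the centers and break ties arbitrarily. The words *before*, *after* and *between* refer to this order. A *gap* is the possibly empty open interval between two consecutive centers. The *depth* of a center in a coordinate is the smaller of the numbers of centers before and after it.

**Moves.** A *move* is a threshold tree with at least two leaves, each containing a center. Fix a positive increasing function $\Phi$. The *charge* of a move is the sum of the following contributions.

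- If $x$ reaches a leaf that contains $\pi(x)$ and has $n$ centers, it contributes $\Phi(n)\|x-\pi(x)\|^p$.
- Otherwise it contributes the maximum of $\|\pi(x)-c\|^p$ over the centers $c$ in its leaf.

A move is *affordable* if its charge is at most $\Phi(k)B$. Suppose that every instance with $n<k$ centers has a tree whose shift is at most $\Phi(n)$ times its reference cost. Then an affordable move extends to a tree of shift at most $\Phi(k)B$: in each leaf, recurse on the points of the first kind.

## 3 Masses of Intervals

The statements of this section remain valid if all points receive a common weight. For an open interval $I$ in coordinate $j$, define
$$b_j(I)=\sum_x\int_I\mathbb 1[(j,\theta)\text{ splits }x]\;p\,|\theta-\pi(x)_j|^{p-1}\,d\theta .$$
This is additive in $I$, and $b_j(\mathbb R)=b_j$. We say that $I$ *has mass* $m$ if
$$|I|^p\le2^{p-1}b_j(I)\,m^{p-1}.$$
An interval with mass $m$ also has every larger mass.

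**Lemma 3.1 (Masses).**

*(a) Let $X'\subseteq X$, and suppose that $\pi(x)_j\notin I$ for all $x\in X'$. If every cut in $I$ splits weight at least $\omega>0$ of $X'$, then $I$ has mass $\omega^{-1/(p-1)}$.*

*(b) If disjoint intervals $I_s$ in coordinate $j$ have masses $m_s$, and $t_s\in[0,1]$, then*
$$\Bigl(\sum_st_s|I_s|\Bigr)^p\le2^{p-1}b_j\Bigl(\sum_st_sm_s\Bigr)^{p-1}.$$

*Proof.* For (a), we have $b_j(I)\ge2\omega\int_0^{|I|/2}pt^{p-1}dt=2^{1-p}\omega|I|^p$. Part (b) is Hölder's inequality together with $t_s^{p/(p-1)}\le t_s$. ∎

**Lemma 3.2 (Cheap Cut).** *Let $p>2$ and $X'\subseteq X$. In each coordinate $j$, take disjoint intervals of total length $\ell_j$ that contain no $\pi(x)_j$ with $x\in X'$. Label them by integers in $[1,n]$, using each label at most $t$ times per coordinate. If $\ell\ne0$, then some cut in an interval with some label $s$ splits weight at most*
$$s\,C_p(2t)^{p-1}n^{p-2}B/\|\ell\|^p$$
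*of $X'$.*

*Proof.* Let $\kappa$ be the least ratio of split weight to label among these cuts, and assume $\kappa>0$. An interval with label $s$ has mass $(\kappa s)^{-1/(p-1)}$. Since
$$\sum_{s\le n}s^{-1/(p-1)}\le\tfrac{p-1}{p-2}\,n^{(p-2)/(p-1)},$$
Lemma 3.1(b) gives $\kappa\ell_j^p\le C_p(2t)^{p-1}n^{p-2}b_j$. Sum over $j$. ∎

*Proof of Proposition 1.4.* Take $\Phi(n)=C_p2^pn^{p-1}$, and let $\Delta$ be the diameter of $U$. Label each gap by the number $s$ of centers on its smaller side. Apply Lemma 3.2 with $t=2$ and $n=k/2$, noting that $\|\ell\|\ge\Delta$. The resulting cut has charge at most
$$C_p2^p\bigl(sk^{p-2}+(k-s)^{p-1}\bigr)B\le\Phi(k)B.$$
Recursion gives shift at most $C_p2^pk^{p-1}B$, and (1) finishes the proof. ∎

## 4 Upper Bound

For $p$ in a bounded subset of $[3,\infty)$, Theorem 1.1 follows from Proposition 1.4. We therefore assume that $p$ exceeds a sufficiently large absolute constant.

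### 4.1 Definitions

Set
$$L=p^{1/3},\quad\eta=e^{-L},\quad\xi=\eta^9,\quad\lambda=p^{-1/4},\quad\delta=p^{-1/5},\quad k_0=e^{\sqrt p}/p^2,$$
$$\Phi(n)=(1+p^{-1/6})\,2^p(n+k_0)^{p-1}/p^2 .$$
For $n\le k_0$ we have $\Phi(n)\ge4\cdot2^pn^{p-1}$, so the baseline algorithm achieves the required shift. Assume $k>k_0$. Then $\xi k\ge1$, and
$$\Phi(k-s)/\Phi(k)\le e^{-ps/(3k)}.\tag{2}$$

Scale the instance so that $U$ has diameter $1$. Then give all points a common weight so that $\Phi(k)B=1$. A move is now affordable if its charge is at most $1$, and a misclassified point contributes at most its weight.

Let $r_j$ be the length of the range of $U$ in coordinate $j$. Define $R_j$ and $R$ by
$$R_j^p=(2k)^{p-1}b_j,\qquad R^p=\sum_jR_j^p=\frac{(2k)^{p-1}}{\Phi(k)}\le\frac{p^2}{2(1+p^{-1/6})}.\tag{3}$$
The *volume* of a set $J$ of coordinates is $\operatorname{vol}J=\sum_{j\in J}R_j^p/R^p$.

A center $a$ is *open* in coordinate $j$ if it has two neighbors with distinct $j$-th coordinates, and the cut midway between them splits weight at most $\xi/p$ of the points with centers other than $a$. We call this the *cut through $a$*. Otherwise $a$ is *shut* in $j$.

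### 4.2 The Algorithm

The procedure $\mathrm{Route}(i,\mu,\nu)$ takes a coordinate $i$, a *ghost* $\mu\in U$ and a *target* $\nu\in U\setminus\{\mu\}$. It starts at a node containing exactly the centers on $\nu$'s side of $\mu$ in coordinate $i$. The centers in the current node are *live*. All other centers except $\mu$ are *dead*. After each cut, the procedure moves to the child containing $\nu$. Arbitrary choices follow a fixed rule.

1. **Thin.** While some dead center $a$, open in some coordinate, has $\mu$ and $\nu$ on one side and more than $\xi k$ live centers on the other, make the cut through $a$.
2. **Form a box $Y$.** In each coordinate, the upper end of $Y$ is the first dead open center after both $\mu$ and $\nu$. If there is none, it is the last center. The lower end is defined symmetrically. At most $\xi k$ live centers lie beyond each end.
3. **Trim.** While some live center $c$ is at distance more than $p^{-2}$ from $Y$, do the following. In each coordinate, the live centers divide the segment between $Y$ and $c$ into intervals. Label each interval by the number of live centers on its far side. Make the cut given by Lemma 3.2 with $t=1$ and $n=\xi k$, where $X'$ consists of the points whose center is live or equals $\mu$.

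None of these cuts separates $\mu$ from $\nu$. Let $\ell_j$ be the larger of the distances from $\mu_j$ to the two ends of $Y$ in coordinate $j$. Every center $c$ that survives satisfies
$$\|\mu-c\|^p\le D_i(\mu,\nu):=(\|\ell\|+p^{-2})^p\le(1+O(1/p))\max\{\|\ell\|^p,\eta\}.\tag{4}$$

A *routed cut* is the following move. Take consecutive centers $a$ before $a'$, both of depth at least $\lambda k$ in a coordinate $i$, and cut in the gap between them. Refine the upper child by $\mathrm{Route}(i,a,\nu)$ for some $\nu$ after $a$. Refine the lower child by $\mathrm{Route}(i,a',\nu')$ for some $\nu'$ before $a'$.

The algorithm tries all single cuts in gaps and all routed cuts, takes an affordable one, and recurses. There are $O(d(|X|+k)k^2)$ combinatorially distinct candidates, each computable in polynomial time. It remains to show that one of them is affordable.

**For the rest of Section 4, suppose that no candidate is affordable.** We will contradict (3).

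### 4.3 Single Cut Analysis

**Lemma 4.1 (Base Masses).** *The gaps of each coordinate $j$ have masses, called base masses, that are at least $1$ and exceed $1$ by $O(k/p^2)$ in total. Hence any $n$ gaps have total length at most $(n/k+O(p^{-2}))^{1-1/p}R_j$. In particular:*

- *this length is at most $(n/k+2/p)R_j$;*
- *it is $O(p^{-2})R_j$ if $n\le k/p^2$;*
- *$r_j\le(1+O(p^{-2}))R_j$.*

*Proof.* Consider a gap with $s$ centers on its smaller side. By (2), every cut in it splits weight at least $1-e^{-ps/(3k)}$, since otherwise it is affordable. The gap therefore has mass $(1-e^{-ps/(3k)})^{-1/(p-1)}$. The total excess is at most
$$\frac{6k}p\int_0^\infty\bigl((1-e^{-y})^{-1/(p-1)}-1\bigr)dy\le\frac{12k}{p(p-1)}\int_0^\infty\bigl((1-e^{-y})^{-1/2}-1\bigr)dy=O(k/p^2).$$
The length bounds follow from Lemma 3.1(b) and $y^{1-1/p}\le y+1/p$. ∎

We discard coordinates with $R_j=0$, since they have $r_j=0$. Call $j$ *long* if $r_j\ge(1-L/p)R_j$. Because $\sum_jr_j^p\ge1$, some coordinate $i_0$ has
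$$r_{i_0}\ge R_{i_0}/R\ge\bigl(1-\tfrac{2\ln p}p\bigr)R_{i_0}.$$
It is long. By Lemma 3.1(b), any masses for its gaps have total at least
$$\bigl(1-(2+o(1))\tfrac{\ln p}p\bigr)k.\tag{5}$$

The next lemma shows that a shut center accounts for at most about half the usual length.

**Lemma 4.2 (Shut Centers).** *There is a number $q=(1-O(L/p))\,p/k$ with the following property. Suppose that the gaps of coordinate $j$ have masses at least $1-2L/p$, with total $M\le(1+2L/p)k$. Let $c$ precede $c'$. Let $n$ count the centers before $c$ or after $c'$, and let $f$ count the shut centers strictly between them. Then*
$$|c_j-c'_j|^p\le(1+O(1/p))\,R_j^p\,(M/k)^{p-1}e^{-q(n+f/2)}.$$

*Proof.* For a shut center $a$ between $c$ and $c'$, let $I_a$ be the interval between its neighbors, and put $e_a=|I_a|/2$. If $e_a>0$, the cut at the midpoint splits weight more than $\xi/p$ of points whose centers lie outside $I_a$. Each such point is split throughout one half of $I_a$. Hence $b_j(I_a)\ge(\xi/p)e_a^p$.

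Each gap lies in at most two intervals $I_a$, so $\sum_ae_a^p\le2pb_j/\xi$. Hölder's inequality gives
$$\sum_ae_a\le\frac{R_j}2\Bigl(\frac{4p}\xi\Bigr)^{1/p}\Bigl(\frac fk\Bigr)^{1-1/p}\le\Bigl(\frac12+O(L/p)\Bigr)\Bigl(\frac fk+p^{-2}\Bigr)R_j .$$
Here we used $y^{1-1/p}\le p^{2/p}(y+p^{-2})$.

The rest of the distance from $c_j$ to $c'_j$ is a sum of gap lengths with coefficients in $\{0,\frac12,1\}$. Over all gaps of the coordinate, these coefficients fall short of $1$ by $n+f$ in total. By Lemma 3.1(b), this part is at most
$$R_j\Bigl(\frac{M-(1-2L/p)(n+f)}k\Bigr)^{1-1/p}.$$
Bound this concave function of $n+f$ by its tangent at $0$, and add the two parts. Since $M/k=1+O(L/p)$, we obtain
$$|c_j-c'_j|\le R_j(M/k)^{1-1/p}\Bigl(1-(1-O(L/p))\frac{n+f/2}k+O(p^{-2})\Bigr).$$
Now take $p$-th powers and use $1+y\le e^y$. ∎

Call a gap *lopsided* if it is more than ten times as long as an adjacent gap.

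**Lemma 4.3 (Regularity).** *A long coordinate has at most $3Lk/p$ shut centers and at most $5Lk/p$ lopsided gaps.*

*Proof.* For the first claim, apply Lemma 4.2 to the first and last centers with the base masses. It gives $qf/2\le L+o(1)$.

For the second, Lemma 4.1 shows that at most $2k/p$ gaps are longer than $2R_j/k$. If $n$ gaps are shorter than $R_j/(5k)$, the same lemma gives
$$1-\frac Lp\le1-\frac nk+\frac2p+\frac n{5k},$$
so $n\le2Lk/p$. Every lopsided gap is of the first kind or is adjacent to one of the second kind. ∎

### 4.4 Routed Cut Analysis

Let $D_i^+(\mu)$ be the minimum of $1$ and all $D_i(\mu,\nu)$ with $\nu$ after $\mu$ in coordinate $i$. Define $D_i^-(\mu)$ using targets before $\mu$. Put
$$m_i^\pm(\mu)=\max\{\eta,D_i^\pm(\mu)\}^{1/(p-1)}\in[1-2L/p,\,1].$$

**Lemma 4.4 (Routed Masses).** *Let $a$ immediately precede $a'$ in coordinate $i$, both having depth at least $\lambda k$. If the gap $I$ between them is not lopsided, then it has mass*
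$$(1+O(p^{-2}))\,\frac{m_i^+(a)+m_i^-(a')}2 .$$

*Proof.* Consider the routed cut at $\theta\in I$ with the best targets. In each child there are at most $1/\xi$ thinning cuts. Each splits weight at most $\xi/p$ of the points whose center is live or is the ghost. The trimming cuts have labels summing to at most $k$, so together they split weight at most
$$k\,C_p2^{p-1}(\xi k)^{p-2}Bp^{2p}=C_pR^p\xi^{p-2}p^{2p}\le1/p$$
of such points. By (2), the points that stay with their centers contribute at most $e^{-p\lambda/3}\le1/p$.

Let $W_c(\theta)$ be the weight of the points with center $c$ that $(i,\theta)$ splits. Such a point with center $a$ or $a'$ reaches the leaf of its target, unless a later cut splits it. Since the move is not affordable,
$$D_i^+(a)W_a(\theta)+D_i^-(a')W_{a'}(\theta)+\sum_{c\ne a,a'}W_c(\theta)\ge1-5/p.\tag{6}$$

Write $m=m_i^+(a)$ and $m'=m_i^-(a')$, and put
$$u(\theta)=\min\{(\theta-a_i)/m,\ (a'_i-\theta)/m'\}.$$
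A center before $a$ is at distance at least $\theta-a_i+|I|/10\ge1.1(\theta-a_i)\ge u(\theta)$ from $\theta$. Centers after $a'$ are symmetric. Thus, for every center $c$, the quantity $|\theta-c_i|^{p-1}$ is at least $u(\theta)^{p-1}$ times the coefficient of $W_c$ in (6). Therefore
$$b_i(I)\ge(1-5/p)\int_Ip\,u(\theta)^{p-1}d\theta=(1-5/p)\frac{|I|^p}{(m+m')^{p-1}},$$
which is the claim. ∎

For a given run of Route, call coordinate $j$ *harmless* if $\ell_j\le(1-L/p)R_j$. This holds if $j$ is not long. By Lemma 4.1, it also holds if at most $(1-2L/p)k$ gaps separate $\mu$ from each end of $Y$.

The harmless coordinates contribute at most $\eta R^p$ to $\|\ell\|^p$. Any set of coordinates of volume at most $\eta$ contributes at most $2\eta R^p$. So (3) and (4) give:
$$\text{if all coordinates outside a set of volume at most }\eta\text{ are harmless, then }D_i(\mu,\nu)\le\sqrt\eta.\tag{7}$$

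We need three properties of a center $\mu$.

- It is *cheap* if it has depth at least $\lambda k$ in $i_0$ and $D_{i_0}^+(\mu)\le\sqrt\eta$.
- Let $\mathcal E(\mu)$ be the set of long coordinates in which $\mu$ has depth less than $2Lk/p$. The center is *exposed* if $\operatorname{vol}\mathcal E(\mu)>\eta$.
- Let $\mathcal S(\mu)$ be the set of long coordinates in which $\mu$ is shut or has depth less than $3Lk/p$. The center is *tame* if
$$\frac1k\sum_{c\text{ exposed}}\frac{\operatorname{vol}(\mathcal E(c)\cap\mathcal S(\mu))}{\operatorname{vol}\mathcal E(c)}\le\lambda.\tag{8}$$

**Lemma 4.5 (Few Exceptions).** *At most $\lambda k$ centers are cheap, at most $4\lambda k$ are not exposed, and at most $\lambda k$ are not tame.*

*Proof.* A cheap center has $m_{i_0}^+\le1-L/(3p)$. By Lemmas 4.3 and 4.4, the gap after it has mass $1-L/(6p)+O(p^{-2})$, with $O(Lk/p)$ exceptions. Use base masses for the other gaps. Then (5) bounds the number of cheap centers by $O(k\ln p/L+Lk/p)\le\lambda k$.

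For a ghost $\mu$, every coordinate outside $\mathcal E(\mu)$ is harmless. By (7), a center that is not exposed is therefore cheap or has depth less than $\lambda k$ in $i_0$.

Finally, each long coordinate belongs to $\mathcal S(\mu)$ for at most $10Lk/p$ centers $\mu$. The left side of (8) thus has average at most $10L/p\le\lambda^2$. Apply Markov's inequality. ∎

### 4.5 Routing Analysis

Two centers are *opposed* in a coordinate if one has fewer than $\delta k/4$ centers before it and the other has fewer than $\delta k/4$ after it. They are *near* if the long coordinates in which they are opposed have volume at most $\eta$. Every center is near itself.

Fix a coordinate $i$, and consider ghosts that precede their targets in $i$. The other direction is symmetric. Let $A$ consist of the first $\lceil\delta k\rceil$ centers in coordinate $i$. These centers are dead from the start whenever the ghost lies outside $A$.

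In each long coordinate $j$, choose an *anchor* $t_j\in A$ that is open in $j$ and has depth at least $\delta k/4$ in $j$. Lemma 4.3 shows that one exists. For $c,c'\notin A$, define
$$\sigma(c,c')=\operatorname{vol}\{j\text{ long}:t_j\text{ lies between }c\text{ and }c'\text{ in coordinate }j\}.$$
Centers with $\sigma(c,c')\le\eta$ are near.

Call $(\mu,\nu)$ *well routed* if the box of $\mathrm{Route}(i,\mu,\nu)$ has the following properties.

- **(R1)** In every long coordinate, $Y$ extends only $O(\lambda k)$ positions beyond $\mu$ and $\nu$.
- **(R2)** There is a set $J$ of volume at most $\eta/4$ such that, in every long coordinate $j\notin J$ where $\nu$ is open, the end of $Y$ on $\nu$'s side is within $\eta k$ positions of $\nu$.

**Lemma 4.6 (Routing).** *Let $\zeta\ge\eta^8$, and let $P\subseteq U\setminus A$ consist of tame centers. Suppose that for each $c\in P$, at most $\zeta k$ centers $c'\in P$ have $\sigma(c,c')\le\eta$. Then all but $O(\zeta\eta^{-3})k^2$ pairs $(\mu,\nu)\in P^2$ with $\mu$ before $\nu$ are well routed.*

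*Proof.* Throughout, live and dead refer to the end of the thinning step.

*Step 1: The anchors remove almost two whole bins.* For a live center $c$, let $\chi(c)$ be the volume of the long coordinates in which the anchor separates $c$ from both $\mu$ and $\nu$. Then
$$\chi(c)=\tfrac12\bigl(\sigma(c,\mu)+\sigma(c,\nu)-\sigma(\mu,\nu)\bigr).$$
The stopping rule for thinning gives $\sum_{c\text{ live}}\chi(c)\le\xi k$. Hence at most $4\xi k/\eta\le4\zeta k$ live centers have $\chi(c)\ge\eta/4$.

Partition $P$ into *$\mu$-bins* according to $\lfloor2\sigma(\mu,\cdot)/\eta\rfloor$. If a live center $c$ lies in the $\mu$-bin of $\nu$ and $\sigma(c,\nu)>\eta$, then $\chi(c)\ge\eta/4$. So all but at most $6\zeta k$ members of this bin are dead, where we allow for $\mu$ itself. The formula for $\chi$ is symmetric in $\mu$ and $\nu$, so the same holds for the $\nu$-bin of $\mu$.

*Step 2: These bins surround the pair.* Divide the order of each long coordinate $j$ into at most $2/\eta+1$ windows of at most $\eta k$ consecutive centers. For fixed $\mu$, group the members of $P$ that are open in $j$ by window and by $\mu$-bin. There are at most $5/\eta^2$ groups.

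Call $\nu$ *uncovered* in $j$ if it is open in $j$ and has at most $6\zeta k$ members of its group on one of its two sides. For fixed $\mu$ and $j$, only $O(\zeta\eta^{-2})k$ centers are uncovered. If $\nu$ is open and covered, Step 1 gives a dead open center on each side of $\nu$ within its window. Define when $\mu$ is uncovered in the same way, using $\nu$-bins. The same conclusions hold for $\mu$.

Let $J$ be the set of long coordinates in which $\mu$ or $\nu$ is uncovered. The sum of $\operatorname{vol}J$ over all pairs is $O(\zeta\eta^{-2})k^2$. Thus all but $O(\zeta\eta^{-3})k^2$ pairs have $\operatorname{vol}J\le\eta/4$. These pairs satisfy (R2). Fix such a pair.

*Step 3: Few centers stay live.* Let $\mathcal O(c)$ be the set of coordinates in which $c$ lies beyond an end of $Y$ in the order. Since $\sum_{c\text{ live}}\operatorname{vol}\mathcal O(c)\le2\xi k$, all but $8\xi k/\eta$ live centers have $\operatorname{vol}\mathcal O(c)\le\eta/4$.

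In a long coordinate outside $J\cup\mathcal S(\mu)\cup\mathcal S(\nu)$, Step 2 shows that both ends of $Y$ have depth at least $3Lk/p-\eta k\ge2Lk/p$. Therefore
$$\mathcal E(c)\subseteq\mathcal O(c)\cup J\cup\mathcal S(\mu)\cup\mathcal S(\nu).$$
If $c$ is exposed and $\operatorname{vol}\mathcal O(c)\le\eta/4$, it follows that $\mathcal S(\mu)\cup\mathcal S(\nu)$ covers at least half the volume of $\mathcal E(c)$. By (8), there are at most $4\lambda k$ such centers $c$.

Together with Lemma 4.5, this leaves at most $9\lambda k$ live centers. By Lemma 4.3, any $\lceil10\lambda k\rceil$ consecutive centers in a long coordinate include a dead open one. This proves (R1). ∎

We next find one large set that satisfies the hypothesis of Lemma 4.6 for every choice of anchors.

**Lemma 4.7 (Separated Centers).** *There is a set $G$ of at least $(1-4\delta)k$ tame centers, each of which is near at most $\eta^4k$ members of $G$.*

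*Proof.* Take $i=i_0$. Let $P$ consist of the tame centers that are not cheap and have depth at least $\delta k$ in $i_0$. By Lemma 4.5, $|P|\ge(1-3\delta)k$.

Let $\mu,\nu\in P$ with $\mu$ before $\nu$. In a long coordinate whose anchor is not between them, $Y$ does not extend past the anchor. It then spans at most $(1-\delta/4)k$ gaps, so the coordinate is harmless. Since $\mu$ is not cheap, (7) gives $\sigma(\mu,\nu)>\eta$. Lemma 4.6 therefore applies with $\zeta=\eta^8$, and all but $O(\eta^5)k^2$ of these pairs are well routed.

For a well-routed pair, (R1) shows that $Y$ spans at most $(1-\delta/4+O(\lambda))k$ gaps in each long coordinate where the pair is not opposed. These coordinates are harmless. If the pair were near, (7) would again make $\mu$ cheap.

So $P$ contains only $O(\eta^5)k^2$ near pairs. Delete the $O(\eta)k$ centers that are near more than $\eta^4k$ members of $P$. ∎

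### 4.6 Proof of Theorem 1.1

*Step 1: A common bound on routing costs.* Suppose that $\mu$ and $\nu$ are opposed in coordinate $j$. Let $\nu^{(j)}=\nu$ if $\nu$ is open in $j$. Otherwise let $\nu^{(j)}$ be the extreme center at $\nu$'s end of the order. For $\mu,\nu\in G$, define
$$K(\mu,\nu)=p^{-6}+\sum_{\substack{j\text{ long}\\\mu,\nu\text{ opposed in }j}}|\mu_j-\nu^{(j)}_j|^p,\qquad m(\mu,\nu)=K(\mu,\nu)^{1/(p-1)}.$$
Since $p^{-6}\le K\le2p^2$, we have $m(\mu,\nu)=1+O(\ln p/p)$.

We claim that if $(\mu,\nu)$ is well routed from a coordinate $i$, then
$$D_i(\mu,\nu)\le(1+O(1/p))\,K(\mu,\nu).\tag{9}$$
By (R1), every coordinate that is not harmless is long and has $\mu,\nu$ opposed. Consider such a coordinate $j\notin J$. The end of $Y$ on $\mu$'s side is within distance $\delta R_j$ of $\mu_j$, so $\ell_j$ is attained at the other end. By (R2) and Lemma 4.1,
$$\ell_j\le|\mu_j-\nu_j^{(j)}|+O(p^{-2})R_j.$$
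Since $\ell_j>R_j/2$, this gives $\ell_j\le(1+O(p^{-2}))|\mu_j-\nu_j^{(j)}|$. All remaining coordinates contribute at most $3\eta R^p\le p^{-6}$ to $\|\ell\|^p$. Now (4) gives (9).

*Step 2: Reliable targets.* For each long coordinate $i$ and each direction, apply Lemma 4.6 with $P=G\setminus A$ and $\zeta=\eta^4$. Only $O(\eta)k^2$ pairs fail to be well routed. Call $\nu\in G$ *reliable in $i$* if it is the target in at most $\delta k$ of these failing pairs. All but $O(\eta/\delta)k$ members of $G$ are reliable in $i$.

Let $\nu$ be reliable in $i$. By (9), all but $O(\delta k)$ centers $a$ belong to $G$, have depth at least $\delta k$ in $i$, and satisfy
$$m_i^\pm(a)\le(1+O(p^{-2}))\,m(a,\nu),\tag{10}$$
where the sign points from $a$ toward $\nu$. Define
$$\bar m(\nu)=\frac1{|G|}\sum_{a\in G}m(a,\nu),\qquad N(\mu,\nu)=\Bigl(\frac{\bar m(\mu)+\bar m(\nu)}2\Bigr)^{p-1}\ge p^{-6}.$$

We use (10) in two ways. In each, we take masses from Lemma 4.4 on all but $O(\delta k)$ gaps and base masses on the rest. Since $m(\cdot,\cdot)=1+O(\ln p/p)$, the exceptional gaps and centers change the total mass by $O(\delta k\ln p/p)$.

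First, let $\nu$ be reliable in $i_0$. Apply (10) to the endpoint of each gap that is farther from $\nu$, and use the bound $1$ for the other endpoint. The total mass is
$$k\bigl((1+\bar m(\nu))/2+O(\delta\ln p/p)\bigr).$$
By (5), $\bar m(\nu)\ge1-(4+o(1))\ln p/p$. Consequently,
$$N(\mu,\nu)\ge p^{-5}\quad\text{if }\mu\text{ and }\nu\text{ are reliable in }i_0.\tag{11}$$

Second, let $\mu$ and $\nu$ be opposed and reliable in a long coordinate $i$. Every center of depth at least $\delta k$ lies between them. Use the later of the two as the target for $m_i^+$, and the earlier as the target for $m_i^-$. The total mass is
$$M=k\bigl((\bar m(\mu)+\bar m(\nu))/2+O(\delta\ln p/p)\bigr).$$
Lemma 4.2 gives
$$\frac{|\mu_i-\nu_i^{(i)}|^p}{N(\mu,\nu)}\le(1+O(\delta\ln p))\,R_i^p\,e^{-q(n+f/2)},\tag{12}$$
where $n$ and $f$ refer to the centers $\mu$ and $\nu^{(i)}$.

*Step 3: Summing over opposed pairs.* We show that, in each long coordinate,
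$$\sum_{(\mu,\nu)\text{ opposed}}e^{-q(n+f/2)}\le\frac{2e^{3q}}{q^2}=(2+O(L/p))\frac{k^2}{p^2},\tag{13}$$
where the sum is over ordered pairs.

Consider the centers of depth less than $\delta k/4$ at one end, and suppose that $F$ of them are shut. For such a center $c$, let $u(c)$ count the centers farther out, with weight $1$ for an open center and $1/2$ for a shut one. If $c$ is one of the two centers defining $n$ and $f$, this end contributes at least $u(c)+(F-1)/2$ to $n+f/2$.

Let $S_o$ and $S_s$ be the sums of $e^{-qu(c)}$ over the open and the shut centers at this end. Comparison with $\int_0^\infty e^{-qu}du$ gives $q(S_o+S_s/2)\le e^q$. Also $S_s\le F$. Put
$$g=qe^{-qF/2}(S_o+S_s),\qquad h=qe^{-qF/2}(S_o+F).$$
Here $g$ accounts for the choice of $\mu$. The quantity $h$ accounts for the choice of $\nu$, because a shut target is replaced by the extreme center, which has $u=0$. We have
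$$g\le e^{-qF/2}(e^q+qF/2)\le e^q,\qquad g+h\le e^{-qF/2}(2e^q+qF)\le2e^q.$$
Define $g'$ and $h'$ in the same way at the other end. The sum in (13) is at most $e^qq^{-2}(gh'+g'h)$, and
$$gh'+g'h\le g(2e^q-g')+g'(2e^q-g)=2e^{2q}-2(e^q-g)(e^q-g')\le2e^{2q}.$$
This proves (13).

*Step 4: The contradiction.* Choose $\mu$ and $\nu$ independently and uniformly from $G$. We bound $\mathbb E[K/N]$ from both sides.

By (11), the term $p^{-6}$ in $K$ contributes $O(1/p)$. In a long coordinate $i$, the pairs that are not both reliable contribute $O(\eta/\delta)\cdot2p^6R_i^p$, which sums to $O(1/p)$ over all $i$. The other pairs are covered by (12) and (13). Since $|G|\ge(1-4\delta)k$,
$$\mathbb E[K/N]\le O(1/p)+(1+O(\delta\ln p))\,\frac{2R^p}{p^2}.$$

In the other direction, $(\bar m(\mu)+\bar m(\nu))/2$ has the same mean as $m=m(\mu,\nu)$. Two applications of Jensen's inequality give
$$\ln\mathbb E[K/N]\ge(p-1)\bigl(\mathbb E\ln m-\ln\mathbb Em\bigr)\ge-O(\ln^2p/p).$$
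The last step uses $m=1+O(\ln p/p)$.

Together these bounds give $R^p\ge(1-O(\delta\ln p))\,p^2/2$. This contradicts (3), because $\delta\ln p=o(p^{-1/6})$.

An affordable candidate therefore always exists, and the algorithm returns a tree of shift at most $\Phi(k)B$. For $k\ge e^{\sqrt p}=p^2k_0$, both $(1+k_0/k)^{p-1}$ and $(1+\Phi(k)^{-1/p})^p$ are $1+O(1/p)$. Theorem 1.1 follows from (1). ∎

## 5 Lower Bound

*Proof of Theorem 1.2.* Let $d$ be a multiple of $k!$. In each coordinate, place the centers at $1,\dots,k$, using every ordering equally often. All pairwise distances then equal a number $\Delta$ with
$$\Delta^p=\frac d{k(k-1)}\sum_{s,t=1}^k|s-t|^p .$$

To estimate this sum, let $S$ and $T$ be independent and uniform on $[1,k]$. Round each to an adjacent integer, independently and without bias. Every integer has probability at most $1/(k-1)$, so Jensen's inequality gives
$$\frac1{(k-1)^2}\sum_{s,t}|s-t|^p\ge\mathbb E|S-T|^p=\frac{2(k-1)^p}{(p+1)(p+2)}.$$

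The data consist of $N\ge2^{p-1}$ copies of each center, together with two points for each gap of each coordinate. These two points are obtained by moving each adjacent center to the midpoint of the gap, leaving its other coordinates unchanged. The reference cost is $2(k-1)d\,2^{-p}$.

Consider any tree with at most $k$ leaves, and any representatives for its clusters. If a leaf contains two centers, the cost is at least $2N(\Delta/2)^p\ge\Delta^p$.

Otherwise every leaf contains exactly one center. The root cut then has a threshold in $[s,s+1)$ for some integer $1\le s<k$, and it splits one of the two points placed at $s+1/2$. This point shares a leaf with the $N$ copies of a center at distance at least $\Delta-1/2$ from it. By the triangle inequality, the cost is at least
$$\frac{(\Delta-1/2)^p}{(1+N^{-1/p})^p}.$$

Letting $N$ and $d$ tend to infinity gives
$$\mathrm{PoE}_p(k)\ge\frac{2^p}{2(k-1)}\cdot\frac{2(k-1)^{p+1}}{k(p+1)(p+2)}=\frac{2^p(k-1)^p}{(p+1)(p+2)\,k}.\qquad∎$$

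## 6 Discussion and Open Problems

For large $p$ and $k\ge e^{\sqrt p}$, equidistant centers with evenly spaced coordinates form an asymptotically worst instance. A single unavoidable mistake at the root accounts for almost the whole price.

**Open problems.**

1. **Fixed $p$.** Does $\mathrm{PoE}_p(k)/k^{p-1}$ converge as $k\to\infty$, and to what value? Our bounds confine its limit points to an interval of relative width $O(p^{-1/6})$.
2. **Few centers.** For $3\le p\le k<e^{\sqrt p}$, Proposition 1.4 and Theorem 1.2 leave a gap of $O(p^2)$. Does Theorem 1.1 hold when $k$ is polynomial in $p$?
3. **Oblivious algorithms.** Can an efficient algorithm that sees only the centers attain the same constant?

### Limitations

The constant is sharp only in the limit $p\to\infty$. We have not optimized the error term, and routing improves on the baseline only once $p$ is very large. Unlike the randomized algorithms of [GJPS21, GPSY23, Kul26], our algorithm inspects the data points.
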